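# Maximal monotone operators that need no constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, in arbitrary real Banach spaces, the maximal monotone operators whose precomposition with any continuous affine mapping is maximal monotone as soon as its graph is non-empty. They are the operators that remain maximal on lines and whose values have closed linear images. Equivalently, their precompositions obey, on reflexive spaces, a sum theorem under a one-sided quasi-relative interior condition. We then determine the largest class of maximal monotone operators that is stable, without constraint qualifications, under both precompositions and sums. The two classes agree in finite dimensions and differ on $\ell^2$. As a converse to the polyhedral chain rule, we prove that in a separable space the domains of the operators in the second class are exactly the non-empty convex sets that are countable unions of balls of finite codimension. In $\mathbb R^n$ these are the convex hulls of non-empty countable sets.

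**Keywords.** Maximal monotone operator, precomposition, constraint qualification, quasi-relative interior, polyhedrality

## 1 Introduction

When $T$ is maximal monotone and $A$ is linear and continuous, the monotone operator $A^*\circ T\circ A$ may fail to be maximal. Since Rockafellar's sum theorem ([15]), much work has gone into weakening the conditions that prevent this. In reflexive spaces the interior-point conditions were relaxed to generalized ones (cf. [16]), and Boţ, Grad and Wanka ([5]) replaced these by a closedness condition on the conjugate of the Fitzpatrick function. In non-reflexive spaces even the classical interior-point condition is insufficient, as shown by Yang ([19], see also [4]).

The weakest conceivable requirement is that the resulting operator have a non-empty graph. For some operators nothing more is needed. This phenomenon underlies Minty's theory of monotone networks ([12]), and the example given in [5] to separate the closedness condition from the interior-point ones is of this kind. The strongest such result we know is due to Li, Rockafellar and Sun ([10]): in finite dimensions, precompositions and sums of piecewise polyhedral maximal monotone operators are maximal whenever their graphs are non-empty.

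We determine all the operators that need no constraint qualification, in every Banach space. Theorem 1 treats precompositions. It also shows that these are exactly the operators for which a monotone version of the partially finite duality theorem of Borwein and Lewis ([2]) holds on reflexive spaces. Theorem 2 describes the largest class in which both precompositions and sums can be formed freely. This class contains the operators of [10] and many non-polyhedral ones.

Nevertheless, a form of polyhedrality is unavoidable. Theorem 3 describes exactly the domains of the operators in the latter class when the space is separable. We also show that a normal cone operator needs no qualification precisely when the underlying set is locally polyhedral. Finally, a separable space carries a qualification-free operator with bounded closed domain precisely when it is isomorphically polyhedral.

Several tools have known antecedents. Testing maximality along lines is a variant of the usual hemicontinuity argument; see [17] for related criteria when the domain has interior points. Finite-dimensional convex sets with closed linear images were studied in [9] and [11]. The link between local compactness and finite codimension used in Lemma 3 goes back to [8], and the induction in Theorem 3 is a facial reduction in the sense of [3].

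Section 2 collects the auxiliary results. Section 3 contains the two characterizations, and Section 4 is devoted to the domains. Some conclusions end the paper.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, and linear and affine mappings are continuous. A *flat* is a closed affine subspace, and its *direction* is the linear subspace parallel to it. We denote by $D(T)$ the domain of $T:Y\to2^{Y^*}$ and by $N_C$ the normal cone operator of a closed convex set $C$. The *barrier cone* of a non-empty set $C\subseteq Y^*$ is
$$\operatorname{bar}(C)=\Big\{d\in Y:\sup_{c\in C}\langle c,d\rangle<+\infty\Big\}.$$

For an affine mapping $\alpha:X\to Y$, $\alpha(x)=Ax+b$, put
$$T_\alpha=A^*\circ T\circ\alpha .$$
We call $\alpha$ *admissible* for $T$ if $\alpha(X)\cap D(T)\neq\emptyset$. Note that $(T_\alpha)_\beta=T_{\alpha\circ\beta}$ and $(S+T)_\alpha=S_\alpha+T_\alpha$.

The values of a maximal monotone operator are convex and weak$^*$ closed. The subdifferential of a proper convex lower-semicontinuous function $f$ is maximal monotone ([14]), and $(\partial f)_\alpha=\partial(f\circ\alpha)$ if $f$ is finite and continuous at a point of $\alpha(X)$. We also use the following results.

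**Proposition 1.**

*(i)* ([1]) *A monotone operator on a Banach space is bounded on a neighborhood of each absorbing point of its domain.*

*(ii)* ([16]) *If $S$ and $T$ are maximal monotone on a reflexive space $X$ and $\bigcup_{\lambda>0}\lambda(\operatorname{conv}D(S)-\operatorname{conv}D(T))=X$, then $S+T$ is maximal monotone.*

*(iii)* ([6]) *A linear subspace of finite codimension in a Banach space is barrelled, whether or not it is closed.*

The domain of a maximal monotone operator on $\mathbb R$ is an interval. If this interval is bounded above, then the range is unbounded above, and similarly from below. Hence *two maximal monotone operators on $\mathbb R$ whose domains meet have a maximal monotone sum*. Indeed, either the interiors of the domains meet and Proposition 1(ii) applies, or there is just one common point, at which the value of the sum is $\mathbb R$.

**Lemma 1.** *Let $Z\subseteq X$ be a closed subspace with inclusion $\iota$, and let $S$ be monotone with $\emptyset\ne D(S)\subseteq Z$. Then $S$ is maximal if and only if $S_\iota$ is maximal and $S(x)+Z^\perp=S(x)$ for all $x$.*

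**Proof.** Adding $Z^\perp$ to the values preserves monotonicity, so the invariance is necessary. Assume it holds. A pair $(x,x^*)$ is then monotonically related to $S$ exactly when $x\in Z$ and $(x,\iota^*x^*)$ is monotonically related to $S_\iota$. The same equivalence holds for membership in the graphs, and $\iota^*$ is surjective. $\square$

In particular, if the flat $M=y+Z$ meets $D(T)$ and $\alpha(z)=y+z$, $z\in Z$, then $T+N_M$ is maximal monotone if and only if $T_\alpha$ is.

**Definition 1.** A *cofinite ball* of $Y$ is a set $y+\{v\in V:\|v\|<r\}$, where $r>0$ and $V$ is a closed subspace of finite codimension. Cofinite balls of a flat $M$ are defined likewise, with $y\in M$ and $V$ of finite codimension in the direction of $M$.

In finite dimensions every singleton is a cofinite ball.

**Lemma 2.**

*(i) Let $P_1$ be a cofinite ball and let $P_2,\dots,P_m$ be cofinite balls or singletons. The affine hull $L$ of their union is closed, and the mean of their centres is interior to their convex hull relative to $L$. Consequently, a convex set containing a cofinite ball has a closed affine hull and non-empty interior in it.*

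*(ii) A dense convex cone meets every cofinite ball.*

**Proof.** (i) The set $L$ contains a flat of finite codimension, so it is closed. Let $y_i$ be the centres and $V_i$ the directions. The mapping
$$(v,t)\mapsto \frac1m\sum_i v_i+\sum_i t_iy_i,\qquad v_i\in V_i,\quad \sum_i t_i=0,$$
is onto the direction of $L$, hence open. For small $(v,t)$, its value added to the mean of the centres lies in the convex hull. For the last assertion, note that the affine hull is spanned by the ball and finitely many further points of the set.

(ii) Let $Q$ be the cone, let the ball have centre $y$ and direction $V$, and let $\pi:Y\to Y/V$ be the quotient mapping. The dense convex cone $\pi(Q)$ is the whole finite-dimensional space $Y/V$. Choose $q_n\in Q$ with $q_n\to y$. By lifting a basis of $Y/V$ and its negative to $Q$, we find $q_n'\in Q$ with $\pi q'_n=\pi(y-q_n)$ and $q'_n\to0$. Then $q_n+q_n'$ belongs to the ball for large $n$. $\square$

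**Definition 2.** A monotone operator $T$ with $D(T)\ne\emptyset$ is *maximal along lines* if $T_\gamma$ is maximal monotone for every admissible affine $\gamma:\mathbb R\to Y$.

For $y\in D(T)$ we write
$$K(y)=\bigcup_{\lambda>0}\lambda(D(T)-y),\qquad V(y)=K(y)\cap(-K(y)).$$

**Proposition 2.** *Let $T$ be maximal along lines.*

*(i) If the values of $T$ are convex and weak$^*$ closed, then $T$ is maximal monotone.*

*(ii) $D(T)$ is convex and $\operatorname{bar}(T(y))=K(y)$ for all $y\in D(T)$.*

*(iii) If $K(y)$ contains a closed subspace $W$, then $D(T)$ contains a neighborhood of $y$ in $y+W$.*

**Proof.** (i) Let $(y,y^*)$ be monotonically related to $T$ and let $\gamma(t)=y+td$. Then $(0,\langle y^*,d\rangle)$ is monotonically related to $T_\gamma$. Choosing $d$ with $y+d\in D(T)$, we get $y\in D(T)$. Now $\gamma$ is admissible for every $d$, so $\langle y^*,d\rangle\in\langle T(y),d\rangle$ for every $d$. Separation gives $y^*\in T(y)$.

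(ii) Each line meets $D(T)$ in an interval, so $D(T)$ is convex. Monotonicity gives $K(y)\subseteq\operatorname{bar}(T(y))$. If $d\notin K(y)$ and $\gamma(t)=y+td$, then $0$ is the largest element of $D(T_\gamma)$. Thus $T_\gamma(0)$ is unbounded above.

(iii) By Proposition 1(i), the monotone operator $w\mapsto T(y+w)|_W$ is bounded on some ball $\{w\in W:\|w\|<r\}$. For a unit vector $d\in W$ and $\gamma(t)=y+td$, the operator $T_\gamma$ is therefore bounded on $(-r,r)$. Its domain contains $0$ and cannot have an endpoint in this interval. $\square$

The next two lemmas concern convex sets with closed images.

**Lemma 3.** *Let $C\subseteq Y^*$ be non-empty and convex, and suppose that $A^*C$ is closed for every linear $A:\ell^2\to Y$. Then $\operatorname{bar}(C)+F=Y$ for some finite-dimensional subspace $F$.*

**Proof.** We may assume $0\in C$. We claim that there is a finite set $\Phi\subseteq Y$ for which
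$$\{c\in C:|\langle c,d\rangle|\le1\ \ \forall d\in\Phi\}\quad\text{is bounded.}\tag{1}$$
Suppose not. We construct $c_n\in C$ and $d_n\in Y$ such that
$$\|d_n\|\le2^{-n},\quad \langle c_n,d_n\rangle=1,\quad \langle c_j,d_n\rangle=0,\quad|\langle c_n,d_j\rangle|\le\frac1n\qquad(j<n).\tag{2}$$
Given the first $n-1$ pairs, put $E=\operatorname{lin}\{c_j:j<n\}$ and $p(c)=\max_{j<n}|\langle c,d_j\rangle|$, with $p=0$ if $n=1$. The matrix $(\langle c_i,d_j\rangle)_{i,j<n}$ is triangular with unit diagonal, so $p$ is a norm on $E$. The unbounded set $\{c\in C:p(c)\le1/n\}$ therefore cannot stay within bounded distance of $E$. Choose $c_n$ in it with $\operatorname{dist}(c_n,E)>2^n$. This distance is the norm of $c_n$ on $\bigcap_{j<n}\ker c_j$, which provides $d_n$.

The operator $A:\ell^2\to Y$, $Ax=\sum_nx_nd_n$, is compact. By (2), $\|A^*c_n-e_n\|\to0$, where $(e_n)$ is the standard basis of $\ell^2$. The closed set $A^*C$ is covered by countably many compact sets. By Baire's theorem, some $u\in A^*C$ has a relatively compact neighborhood in $A^*C$. For small $\varepsilon>0$ this neighborhood contains all the points $u+\varepsilon(A^*c_n-u)$, a sequence with no convergent subsequence. This contradiction proves (1).

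Write $Pc=(\langle c,d\rangle)_{d\in\Phi}$. By (1) and convexity, there is an $r>0$ with $\|c\|\le r\max\{1,\|Pc\|_\infty\}$ on $C$. For $w\in Y$, the concave function
$$u\mapsto\sup\{\langle c,w\rangle:c\in C,\ Pc=u\},\qquad u\in\mathbb R^\Phi,$$
is thus nowhere $+\infty$ and is finite at $0$. It has an affine majorant. This means that $w-d\in\operatorname{bar}(C)$ for some $d\in F:=\operatorname{lin}\Phi$. $\square$

**Lemma 4.** *Let $C_1\subseteq X^*$ and $C\subseteq Y^*$ be non-empty convex sets whose sums with all finite-dimensional subspaces are weak$^*$ closed. Suppose that $C$ lies within bounded distance of a finite-dimensional subspace $E$. Then $\Sigma=C_1+A^*C$ is weak$^*$ closed for every linear $A:X\to Y$.*

**Proof.** Let $N=\{\nu\in E:\Sigma+\mathbb RA^*\nu=\Sigma\}$ and let $E'$ be a complement of this subspace in $E$. The sets $\widetilde C=C+N$ and $\widetilde C_1=C_1+A^*N$ are weak$^*$ closed, and $\Sigma=\widetilde C_1+A^*\widetilde C$.

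By the Krein–Šmulian theorem it suffices to consider a bounded net $z_i\in\Sigma$ with weak$^*$ limit $z$. Write $z_i=u_i+A^*c_i$ with $u_i\in\widetilde C_1$ and $c_i\in\widetilde C$. By moving the $N$-components into $u_i$, we can keep the $c_i$ within a fixed distance of $E'$.

Suppose $\|c_i\|\to\infty$. Along a subnet, $c_i/\|c_i\|$ converges in norm to a unit vector $\nu\in E'$, and $u_i/\|c_i\|\to-A^*\nu$. Thus $\nu$ is a recession direction of $\widetilde C$ and $-A^*\nu$ is one of $\widetilde C_1$. It follows that $\nu\in N$, which is impossible.

Hence a bounded subnet of $(c_i)$ converges weak$^*$ to some $c\in\widetilde C$, and $z-A^*c\in\widetilde C_1$. $\square$

## 3 Maximal monotonicity without constraint qualifications

### 3.1 Maximal monotonicity for all the precompositions

**Definition 3.** A maximal monotone operator $T$ on $Y$ is *qualification-free* if $T_\alpha$ is maximal monotone for every Banach space $X$ and every admissible affine $\alpha:X\to Y$.

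Each such $T_\alpha$ is then qualification-free as well. Following [2], we denote by $\operatorname{qri}D(S)$ the set of those $x\in D(S)$ for which the closed convex cone generated by $D(S)-x$ is a linear subspace.

**Theorem 1.** *For a maximal monotone operator $T$ on a Banach space $Y$ the following statements are equivalent.*

*(a) $T$ is qualification-free.*

*(b) $T$ is maximal along lines, and $A^*(T(y))$ is closed for every $y\in D(T)$ and every linear $A:\ell^2\to Y$.*

*(c) For every flat $M$ meeting $D(T)$, the operator $T+N_M$ is maximal monotone and $D(T)\cap M$ contains a cofinite ball of $M$.*

*(d) $S+T_\alpha$ is maximal monotone whenever $S$ is maximal monotone on a reflexive space $X$, the mapping $\alpha:X\to Y$ is affine and*
$$\alpha(\operatorname{qri}D(S))\cap D(T)\ne\emptyset.\tag{3}$$

**Proof.** "$(b)\Rightarrow(a)$" Let $\alpha$ be admissible, with linear part $A$. The operator $T_\alpha$ is maximal along lines and has convex values. By Proposition 2(i), it remains to show that $A^*C$ is weak$^*$ closed for $C=T(y)$. Let $z$ belong to its weak$^*$ closure.

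Given a separable closed subspace $X_0\subseteq X$, choose a linear $B:\ell^2\to X$ whose range is dense in $X_0$. Then $B^*z$ belongs to the weak closure of the closed convex set $(AB)^*C$. So some $c\in C$ satisfies $A^*c=z$ on $X_0$. Let $\rho(X_0)$ be the infimum of the norms of these elements $c$.

The function $\rho$ is increasing. It is also bounded, because countably many separable subspaces lie in a single one. For $r>\sup\rho$, the weak$^*$ compact sets
$$\{c\in C:\|c\|\le r,\ A^*c=z\text{ on }X_0\}$$
have the finite intersection property. A common element satisfies $A^*c=z$.

"$(a)\Rightarrow(c)$" The maximality of $T+N_M$ follows from Lemma 1. Since precompositions of $T$ are qualification-free, it suffices to prove the other assertion for $M=Y$.

Fix $y_0\in D(T)$. Each set $A^*(T(y_0))$ is a value of a maximal monotone operator, so Lemma 3 applies to $T(y_0)$. Together with Proposition 2(ii), it gives $K(y_0)+F=Y$ with $\dim F<\infty$. Hence $W=K(y_0)-K(y_0)$ has finite codimension, and
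$$W=K(y_0)+(F\cap W).$$

Choose a finite-dimensional subspace $E\supseteq F\cap W$ spanned by elements of $K(y_0)$. The convex set $D(T)\cap(y_0+E)$ has affine hull $y_0+E$. Let $y_1$ be one of its relative interior points. The convex cone $K(y_1)$ contains $E$, and hence also $D(T)-y_0=(D(T)-y_1)+(y_1-y_0)$. Therefore $K(y_1)=W$.

By Proposition 2(ii), $T(y_1)$ is pointwise bounded on $W$. By Proposition 1(iii), it is uniformly bounded on the unit ball of $W$. Consequently
$$\operatorname{cl}W\subseteq\operatorname{bar}(T(y_1))=W .$$
So $W$ is closed, and Proposition 2(iii) gives the required ball.

"$(c)\Rightarrow(b)$" Lemma 1 yields maximality along lines. Fix $y\in D(T)$ and $A:\ell^2\to Y$, and put $Z=\operatorname{cl}\operatorname{Im}A$. By Lemma 1, $T(y)|_Z$ is weak$^*$ closed in $Z^*$. Moreover, $K(y)\cap Z$ contains a cofinite ball $P$ of $Z$. By Lemma 2(ii), $\operatorname{Im}A$ meets $w-P$ for each $w\in Z$. Thus
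$$Z=\operatorname{Im}A+(K(y)\cap Z).\tag{4}$$
Let $c_n\in T(y)$ and $A^*c_n\to u$. By (4), the sequence $\langle c_n,w\rangle$ is bounded above for each $w\in Z$. Hence $(c_n|_Z)$ is bounded. It has a weak$^*$ cluster point $c|_Z$ with $c\in T(y)$, and $u=A^*c$.

"$(a)\Rightarrow(d)$" After a translation, $0\in\operatorname{qri}D(S)$ and $\alpha(0)\in D(T)$. Let $Q$ be the convex cone generated by $D(S)$, and let $\iota$ be the inclusion of the subspace $Z=\operatorname{cl}Q$. By Lemma 1, $S_\iota$ is maximal monotone.

The operator $R=T_{\alpha\circ\iota}$ is qualification-free on $Z$. By the implication $(a)\Rightarrow(c)$, its convex domain contains a cofinite ball of $Z$, and Lemma 2(ii) gives $Q-D(R)=Z$. Since both domains contain $0$, Proposition 1(ii) applies on the reflexive space $Z$. Thus $(S+T_\alpha)_\iota=S_\iota+R$ is maximal monotone. The operator $S+T_\alpha$ has its domain in $Z$, and its values are invariant under $Z^\perp$. Lemma 1 shows that it is maximal.

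"$(d)\Rightarrow(b)$" Take $S=0$ on $\mathbb R$ and on $\ell^2$, and note that $A^*(T(y))=T_\alpha(0)$ for $\alpha(x)=y+Ax$. $\square$

*Remark 1.* Condition (3) asks nothing of the point $\alpha(x)$ except that it belong to $D(T)$, and $D(S)$ may have empty interior. If $D(S)$ is a linear subspace, closed or not, then (3) only says that $S+T_\alpha$ has a non-empty graph.

*Remark 2.* Neither part of (b) can be omitted. The normal cone operator of a disc in $\mathbb R^2$ satisfies only the second part, while $N_{\{0\}}$ on $\ell^2$ satisfies only the first.

The pointwise closedness condition $(CQ_{JW})$, as quoted in [5, Section 3.2], does not guarantee maximality either. Let $T_1$ be an unbounded skew-adjoint operator on a Hilbert space and let $T_2=-T_1$. The conjugates of their Fitzpatrick functions are, up to the order of the variables, the indicator functions of their graphs. Each sum of slices in $(CQ_{JW})$ is therefore empty or equal to $\{0\}\times[0,+\infty)$. Yet $T_1+T_2$ is the zero operator on a proper subspace. So that condition cannot replace $(CQ^s)$ in [5, Theorem 2].

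### 3.2 Maximal monotonicity for sums

A sum is a precomposition of a product. In infinite dimensions, however, the property in Definition 3 does not pass to products.

*Example 1.* In $Y=\ell^2$ consider
$$C=\Big\{c:\ c_k+\sum_{j>k}c_j^2\le0\ \ \forall k\ge1\Big\}.$$
Let $f$ be its support function and let $T=\partial f$. If $d_1>0$, then $f(d)\le\|d\|^2/(4d_1)$, so $f$ is continuous at $d$. If $d_1<0$, then $f(d)=+\infty$. The right shift $R$ satisfies $R^*C=C$. Since $T(d)$ is the set of maximizers of $\langle\cdot,d\rangle$ on $C$, it follows that $T_R=T$.

Any non-zero admissible $\alpha$ can be written as $R^k\circ\beta$, where the first coordinate of $\beta$ is not identically zero. Then $T_\alpha=T_\beta$. As $\beta$ is admissible, its first coordinate takes a non-negative value, and hence a positive one. So $T_\beta=\partial(f\circ\beta)$ is maximal monotone. The case $\alpha=0$ being trivial, $T$ is qualification-free.

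The first non-zero coordinate of any non-zero element of $D(T)$ is positive. Thus $T+T_{-\mathrm{id}}$ has domain $\{0\}$ and value $C-C$. Let $z_j=-j^{-2/3}$. If $z=c-c'$ with $c,c'\in C$, then $c\le z$ coordinatewise, so
$$|c_k|\ge\sum_{j>k}j^{-4/3}\ge3(k+1)^{-1/3}.$$
This contradicts $c\in\ell^2$. Hence $C-C\neq\ell^2$, and this sum of two qualification-free operators is not maximal.

**Definition 4.** A maximal monotone operator $T$ on $Y$ is *strongly qualification-free* if $T_\alpha+T_\beta$ is maximal monotone whenever its graph is non-empty, for every Banach space $X$ and all affine $\alpha,\beta:X\to Y$.

**Theorem 2.** *For a maximal monotone operator $T$ on a Banach space $Y$ the following statements are equivalent.*

*(a) $T$ is strongly qualification-free.*

*(b) $T$ is qualification-free and $D(T)$ is a union of cofinite balls.*

*(c) $T$ is maximal along lines, each value $T(y)$ lies within bounded distance of a finite-dimensional subspace, and $T(y)+N$ is weak$^*$ closed for every finite-dimensional subspace $N\subseteq Y^*$.*

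*These operators form the largest class of maximal monotone operators on Banach spaces that is stable under all affine precompositions and finite sums with non-empty graph. If $\dim Y<\infty$, every qualification-free operator on $Y$ belongs to this class.*

**Proof.** "$(a)\Rightarrow(b)$" Taking $\beta$ constant shows that $T$ is qualification-free. Given $y\in D(T)$, put $\alpha(x)=y+x$ and $\beta(x)=y-x$. By (a), $T_\alpha+T_\beta$ is qualification-free. Its domain $(D(T)-y)\cap(y-D(T))$ contains a cofinite ball, by Theorem 1. Being convex and symmetric, it contains one centred at $0$.

"$(b)\Rightarrow(c)$" For $y\in D(T)$, the cone $K(y)$ contains a closed subspace $V$ of finite codimension. By Proposition 2(ii) and uniform boundedness, $T(y)$ lies within bounded distance of $V^\perp$. Further, $T(y)+N$ is a value of the maximal monotone operator $T+N_M$, where $M=y+\bigcap_{\nu\in N}\ker\nu$.

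"$(c)\Rightarrow(b)$" Lemma 4 with $C_1=\{0\}$ and Theorem 1 show that $T$ is qualification-free. If $T(y)$ lies within bounded distance of the finite-dimensional space $E$, then $K(y)=\operatorname{bar}(T(y))$ contains $\bigcap_{\nu\in E}\ker\nu$. Proposition 2(iii) gives a cofinite ball in $D(T)$ centred at $y$.

We show next that (b) is stable under the two operations, which also proves "$(b)\Rightarrow(a)$". Affine preimages and finite intersections of unions of cofinite balls are again such unions. This settles the case of precompositions.

Let $T_1,T_2$ satisfy (b) on the same space and have intersecting domains. By the sum rule on $\mathbb R$, the operator $T_1+T_2$ is maximal along lines. Its values are convex, and they are weak$^*$ closed by (c) and Lemma 4. So it is maximal monotone by Proposition 2(i). The same argument applies to $(T_1)_\alpha+(T_2)_\alpha$ for each $\alpha$ admissible for $T_1+T_2$. Hence $T_1+T_2$ satisfies (b).

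Conversely, every member of a class with the stated stability satisfies (a). The last assertion holds because singletons are cofinite balls in finite dimensions. $\square$

*Example 2.* The following maximal monotone operators are strongly qualification-free.

(i) All those on $\mathbb R$, directly by (c).

(ii) The piecewise polyhedral ones on $\mathbb R^n$. They are maximal along lines by [10, Theorem 4.1 and Remark 4.2], and their values are finite unions of polyhedra.

(iii) Those with open domain, on any Banach space. The domain is then convex and the operator is locally bounded on it (cf. [13]), so the values are weak$^*$ compact. Suppose that $T$ is bounded by $k$ on a ball in $D(T)$ with centre $y$ and radius $r$. For $y^*\in T(y+td)$, monotonicity gives
$$r\|y^*\|\le t\langle y^*,d\rangle+k(r+|t|\,\|d\|).$$
By weak$^*$ compactness, the restriction of $T$ to this line has a closed graph. It also has convex values and an open interval as domain, so it is maximal.

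(iv) The operator $N_C$, where the non-empty closed convex set $C$ is *locally polyhedral*, i.e. coincides near each of its points with a finite intersection of closed half-spaces. Its values are finitely generated cones, and its restriction to a line meeting $C$ is the normal cone operator of an interval.

(v) The subdifferential of the function on $\mathbb R\times\mathbb R^n$ that equals $\|m\|^2/\rho$ for $\rho>0$, zero at the origin and $+\infty$ elsewhere. If $\alpha(X)$ meets $\{\rho>0\}$, the classical chain rule applies. Any other admissible $\alpha$ maps into $\{\rho=0\}$, and then $T_\alpha=N_{\alpha^{-1}(0)}$.

By Theorem 2, any finite sum of precompositions of these operators is maximal monotone, on any Banach space, as soon as its graph is non-empty.

## 4 The domains of the qualification-free operators

### 4.1 Some preliminaries

Maximality along lines alone already restricts the boundary of the domain severely.

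**Lemma 5.** *If $T$ is maximal along lines on $\mathbb R^n$, then $D(T)$ has at most countably many extreme points.*

**Proof.** For $k\in\mathbb N$ let $D_k$ be the set of points at which $T$ has an element of norm at most $k$. Let $y\in D_k$ be an extreme point of $D(T)$. Denote by $U$ the compact, possibly empty, set of limits of sequences $(y_j-y)/\|y_j-y\|$ with $y_j\in D_k\setminus\{y\}$ and $y_j\to y$.

For $y^*\in T(y)$, monotonicity gives $\langle y^*,y_j-y\rangle\le k\|y_j-y\|$. Therefore
$$U\subseteq\operatorname{bar}(T(y))=K(y).$$
The convex cone $K(y)$ contains no line, so $0\notin\operatorname{conv}U$. Hence some linear functional with rational coefficients is positive on $U$, and $y$ is a strict local minimizer of this functional on $D_k$. A function on a separable metric space has at most countably many strict local minimizers, and there are countably many choices of $k$ and of the functional. $\square$

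**Proposition 3.** *Let $Y$ be separable and let $T$ be maximal along lines. Then the family*
$$\mathcal F=\{y+V(y):y\in D(T),\ V(y)\text{ is closed and of finite codimension}\}$$
*is at most countable.*

**Proof.** Fix a countable dense subset of $Y$, and let $\mathcal E$ be the countable family of the affine hulls of its finite subsets. Take $y$ as in the definition of $\mathcal F$. By Proposition 2(iii), $D(T)$ contains a ball $P$ of $y+V(y)$ centred at $y$. For $y'\in P$, both $K(y)$ and $K(y')$ contain $\pm(y-y')$. Hence $K(y')=K(y)$ and $y'+V(y')=y+V(y)$.

Let $d_1,\dots,d_m$ be a basis of a complement of $V(y)$. Approximating $y,y+d_1,\dots,y+d_m$ by points of the dense set, we get an $E\in\mathcal E$ that meets $y+V(y)$ in exactly one point $y'$, with $y'\in P$. Any segment in $D(T)$ with midpoint $y'$ lies in $y'+V(y')$. So $y'$ is an extreme point of $D(T)\cap E$.

By Lemma 5, applied to the restriction of $T$ to $E$, there are at most countably many such pairs $(E,y')$. Each of them determines the flat $y'+V(y')$. $\square$

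### 4.2 A converse to the polyhedral chain rule

**Theorem 3.** *For a non-empty subset $D$ of a separable Banach space $Y$ the following statements are equivalent.*

*(a) $D$ is the domain of a strongly qualification-free operator.*

*(b) $D$ is convex and is a countable union of cofinite balls.*

*(c) There is a proper convex lower-semicontinuous function $f$ such that $\partial f$ is strongly qualification-free and $D=\operatorname{dom}f=D(\partial f)$.*

**Proof.** The implication "$(c)\Rightarrow(a)$" is obvious.

"$(a)\Rightarrow(b)$" Convexity follows from Proposition 2(ii). By Theorem 2, each $V(y)$ contains a closed subspace of finite codimension, so it is itself closed and of finite codimension. By Proposition 2(iii), $D$ is the union, over $F\in\mathcal F$, of the interiors of $D\cap F$ relative to $F$. Each of these is a countable union of cofinite balls, and $\mathcal F$ is countable by Proposition 3.

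"$(b)\Rightarrow(c)$" Write $D=\bigcup_{j\ge1}P_j$, where $P_j$ is a cofinite ball with centre $y_j$. We may assume that $D$ also contains a concentric ball $P'_j$ with the same direction and a larger radius. Put
$$w_j=1+\sup_{p\in P_j}\|p\|,\qquad h_j=jw_j,$$
and define $f\ge0$ by
$$\operatorname{epi}f=\operatorname{cl}\operatorname{conv}\bigcup_j\big(P_j\times[h_j,+\infty)\big).$$
An affine function $a$ minorizes $f$ exactly when $a\le h_j$ on $P_j$ for every $j$.

*Step 1: $\operatorname{dom}f=D$.* Clearly $D\subseteq\operatorname{dom}f$. Let $y\in\operatorname{dom}f$. It is the limit of finite convex combinations
$$y^n=\sum_j\lambda^n_jp^n_j,\qquad p_j^n\in P_j,\qquad\sum_j\lambda_j^nh_j\le f(y)+1 .$$
In particular, $\sum_{j>k}\lambda^n_jw_j\le(f(y)+1)/k$ for all $k$. Along a subsequence we therefore have $\sum_j|\lambda_j^n-\lambda_j|w_j\to0$ for some $\lambda_j\ge0$ with $\sum_j\lambda_j=1$. Let $J=\{j:\lambda_j>0\}$. Discarding the indices outside $J$ and normalizing the weights does not change the limits, so we may assume that only indices in $J$ occur.

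The affine hull $L$ of $\bigcup_{j\in J}P_j$ is closed, so $y\in L$. It is spanned by finitely many of these balls, say those with $j\in I$. By Lemma 2(i), the mean $\bar y$ of their centres is the centre of a ball of $L$, of some radius $\varepsilon>0$, contained in $D$.

Choose $\theta\in(0,1)$ with $P_j\subseteq\theta y_j+(1-\theta)P_j'$ for $j\in I$. Choose also $\delta>0$ with $\lambda^n_j\ge\delta$ for $j\in I$ and all large $n$. For these $n$,
$$y^n=\eta\bar y+(1-\eta)z^n,\qquad\eta=\theta\delta|I|,\quad z^n\in D\cap L .$$
Thus $D$ contains the ball of $L$ with centre $y^n$ and radius $\eta\varepsilon$. Since $y^n\to y$, we obtain $y\in D$.

*Step 2: lifting affine minorants.* Let $\alpha:X\to Y$ be affine, with $\alpha(x_0)\in P_i$ for some $x_0$ and $i$. Let $a_0$ be an affine minorant of $f\circ\alpha$. We prove that for every flat $L\supseteq\alpha(X)\cup P_i$ there is an affine function $a$ on $Y$ such that
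$$a\circ\alpha=a_0,\qquad a\le h_j\text{ on }P_j\ \text{ whenever }P_j\subseteq L.\tag{5}$$
We use induction on the finite codimension of $\operatorname{aff}P_i$ in $L$. Let $L_0$ be the direction of $L$, and consider the convex set
$$\big(\operatorname{epi}f\cap(L\times\mathbb R)\big)-\{(\alpha(x),a_0(x)):x\in X\}\subseteq L_0\times\mathbb R .$$
It contains a cofinite ball of $L_0\times\mathbb R$ and no point $(0,-t)$ with $t>0$. By Lemma 2(i), either it lies in a closed hyperplane, or it has a non-empty interior that excludes the origin. In both cases some non-zero continuous linear functional on $L_0\times\mathbb R$ is non-negative on it. Extending this functional, we get $y^*\in Y^*$ and $s\ge0$, with $(y^*|_{L_0},s)\ne0$, such that
$$\langle y^*,z\rangle+sf(z)\ge\langle y^*,\alpha(x)\rangle+sa_0(x)\qquad\forall z\in D\cap L\ \ \forall x\in X.$$
The right-hand side is affine in $x$ and bounded above, so it is a constant $\kappa$. If $s>0$, then $a=(\kappa-y^*)/s$ satisfies (5).

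Suppose $s=0$. The affine function $\nu=y^*-\kappa$ is non-constant on $L$, non-negative on $D\cap L$ and zero on $\alpha(X)$. It vanishes at a point of the relatively open ball $P_i$, and hence on all of $P_i$. In particular, this case cannot occur in codimension zero. The induction hypothesis gives a function $a'$ satisfying (5) for $L'=L\cap\{\nu=0\}$.

We claim that $a=a'-m\nu$ satisfies (5) for $L$ when $m>0$ is large. Clearly $a\circ\alpha=a_0$, and $a\le a'$ on every $P_j\subseteq L$. Since $h_j/w_j\to\infty$, the inequality $a'\le h_j$ on $P_j$ fails for only finitely many of these balls, and none of them lies in $L'$. For each such ball, $\nu$ is non-negative and not identically zero on the larger ball $P'_j\subseteq D\cap L$. Hence $\inf_{P_j}\nu>0$, and a sufficiently large $m$ restores all the inequalities. This completes the induction.

*Step 3: conclusion.* Take $L=Y$ in (5). Every affine minorant of $f\circ\alpha$ then has the form $a\circ\alpha$ with $a\le f$. Applying this to the minorants that are exact at a point, we get
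$$\partial(f\circ\alpha)=(\partial f)_\alpha\qquad\text{whenever }\alpha(X)\cap D\ne\emptyset .$$
Constant mappings $\alpha$ show that $D(\partial f)=D$. By [14], $\partial f$ is qualification-free, and by Theorem 2 it is strongly qualification-free. $\square$

**Corollary 1.** *A non-empty subset of $\mathbb R^n$ is the domain of a qualification-free operator if and only if it is the convex hull of an at most countable set.*

**Proof.** A relatively open ball is the convex hull of a countable set. Conversely, the convex hull of a countable set is a countable union of relatively open simplices, and hence of relatively open balls. Apply Theorems 2 and 3. $\square$

For instance, an open disc together with any countable subset of its boundary is such a domain. On the other hand, no maximal monotone operator is qualification-free if its domain is a closed disc, or the cone of positive semidefinite matrices of order at least two.

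For normal cone operators the conclusion is stronger. The finite-dimensional case of the next result is close to the description of polyhedrality by closed cones of feasible directions in [18].

**Corollary 2.** *Let $C$ be a non-empty closed convex subset of a Banach space. Then $N_C$ is qualification-free if and only if $C$ is locally polyhedral.*

**Proof.** Sufficiency is Example 2(iv). Let $N_C$ be qualification-free and let $y\in C$. By Proposition 2(ii), $K(y)$ is the polar of $N_C(y)$, so it is closed.

Suppose that $N_C(y)$ contains linearly independent unit vectors $\nu_1,\nu_2,\dots$, and put $M=y+\ker\sum_n2^{-n}\nu_n$. Every $\nu_n$ vanishes on $(C\cap M)-y$, which contradicts Theorem 1(c). Thus $V(y)$ has finite codimension.

We show by induction on this codimension that $K(y)$ is polyhedral and that $C$ coincides with $y+K(y)$ near $y$. In codimension zero this is Proposition 2(iii). Otherwise write $K(y)=V(y)+K_0$, where $K_0$ is a closed pointed cone in a complement of $V(y)$.

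Let $d\in K_0\setminus\{0\}$ be scaled so that $y+2d\in C$. Then $K(y+d)=K(y)+\mathbb Rd$, and the induction hypothesis applies at $y+d$. Since
$$C\subseteq y+K(y)\subseteq y+d+K(y+d),$$
the cone $K(y)$ coincides with a polyhedron near $d$. A compact base of $K_0$ is therefore locally polyhedral, and hence a polytope. So $K_0$ is finitely generated.

The convex set $C-y$ contains a positive multiple of each generator and, by Proposition 2(iii), a ball of $V(y)$ around $0$. It thus contains a neighborhood of $0$ in $K(y)$. $\square$

A *boundary* of a norm is a subset of the dual unit ball on which every vector attains its norm. By theorems of Fonf (cf. [7]), a separable Banach space has an equivalent norm with a countable boundary if and only if it is *isomorphically polyhedral*, i.e. has an equivalent norm whose unit ball meets each finite-dimensional subspace in a polytope. Every infinite-dimensional space of this kind contains a copy of $c_0$.

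**Corollary 3.** *A separable Banach space carries a qualification-free operator with bounded closed domain if and only if it is isomorphically polyhedral. In particular, no infinite-dimensional reflexive space, separable or not, carries such an operator.*

**Proof.** Let $D$ be such a domain. By Theorem 1(c) and Lemma 2(i), we may assume after a translation that $D$ is a neighborhood of $0$ in a closed subspace $W\supseteq D$ of finite codimension.

For a point $y$ of the boundary of $D$ in $W$, choose $\nu\in W^*$ with $\nu\le1$ on $D$ and $\langle\nu,y\rangle=1$. By the same two results, $D\cap\{\nu=1\}$ contains a cofinite ball and has a relative interior point $y'$. The flat $y'+V(y')$ belongs to $\mathcal F$, contains $y$ and lies in $\{\nu=1\}$.

By Proposition 3, countably many such functionals $\nu_n$ suffice for all boundary points of $D$. Thus $\{\pm\nu_n\}$ is a boundary of the equivalent norm on $W$ whose unit ball is $D\cap(-D)$. Taking the maximum of this norm and a polyhedral norm on a complement of $W$, we obtain an equivalent norm on $Y$ with a countable boundary.

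Conversely, let $\{\nu_n\}$ be a boundary of an equivalent norm, and put
$$C=\{y:(1+1/n)\langle\nu_n,y\rangle\le1\ \ \forall n\}.$$
Each $y\in C$ has norm less than $1$, so all but finitely many of these inequalities hold throughout a neighborhood of $y$. Hence $C$ is bounded, closed and locally polyhedral, and Corollary 2 applies.

For the last assertion, restrict the operator to a separable infinite-dimensional flat that meets its domain. The direction of this flat would contain a copy of $c_0$. $\square$

## 5 Conclusions

In any Banach space, a maximal monotone operator can be precomposed without constraint qualifications exactly when it is maximal along lines and its values have closed linear images. Sums can be formed freely as well exactly when, in addition, each point of the domain lies in a ball of finite codimension contained in the domain. For this second class, in separable spaces, countably many such balls cover the domain, and every non-empty convex set of this form occurs. These results concern all the precompositions of an operator at once. For a single pair $(A,T)$ with $T$ outside these classes, conditions such as the one in [5] retain their role.
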